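# A Sharp Threshold at Budget Ratio Two for Approximate Competitive Equilibria in Receding-Horizon Airspace Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Airspace markets for Advanced Air Mobility (AAM) must commit to early flights before later requests are known. We ask when these commitments can form one approximate competitive equilibrium for the whole day, with a single anonymous price for each resource. Vehicles have hard budgets of air credits, linear utility for unspent credits, and arbitrary values on finite route menus that span at most two consecutive periods. Capacities are known in advance, and requests are adversarial.

The answer depends on the permitted ratio between the largest and smallest budget, and the threshold is two. For every ratio above two, a lookahead independent of the length of the day suffices. The lookahead is polynomial in the size of one period and in the inverse accuracy parameters. Every vehicle receives an affordable, integral, nearly optimal choice, and every resource clears to within 4Δ vehicles, where Δ bounds the number of constrained resources on a route. For every ratio below two, there is a fixed accuracy at which the first flights depend on the last requests of the day, even with two routes per vehicle.

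The general mechanism is not claimed to be efficient. For menus with two routes, however, the same threshold separates polynomial-time computation from PPAD-hardness.

## 1 Introduction

Drones and air taxis request airspace on demand. A service provider (SP) must therefore divide sector and vertiport capacity among them without knowing the day's traffic. Artificial currency lets vehicles express preferences while limiting the advantage of wealthy operators.

Maheshwari et al. (2024) propose such a market. The SP gives each vehicle air credits and prices the edges of a time-extended graph. Its target is a competitive equilibrium: every vehicle takes its best affordable route, capacities are respected, and only full edges carry a price. To handle dynamic arrivals, they run a sequence of auctions over a receding horizon.

Their analysis concerns one auction at a time. Flights from successive auctions share edges, however. An edge given away in one auction may be expensive in the next, so a sequence of equilibria need not be an equilibrium. Requiring advance filing is a natural remedy, but it helps only if the required notice does not grow with the length of the day. This leads to our question:

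> Can an SP that sees only a bounded distance ahead produce an approximate competitive equilibrium for the entire day, and how unequal must the budgets be?

With full foresight, arbitrarily small differences between budgets suffice. We show that bounded foresight costs a factor of two. Suppose that the SP may choose each budget in $[1,R]$.

* **If $R>2$, bounded lookahead suffices** (Theorem 4.1). This holds for every network and every request sequence with bounded traffic per period and menus of bounded size and duration. There is no distributional or substitutability assumption. The constant two does not depend on menu size, route length or accuracy.
* **If $R<2$, the SP may need to see the whole day** (Theorem 4.2). This holds at a fixed accuracy depending on $R$, with two sectors and two routes per vehicle. It holds even if prices and budgets may be announced after the day ends.
* **With two routes per vehicle, two is also the computational threshold** (Theorem 4.3). Approximate equilibria can be computed in polynomial time above it, and are PPAD-hard to compute below it.

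### 1.1 Related Works

Budish (2011) showed that nearly equal budgets support approximate equilibria for arbitrary preferences over bundles. Nguyen, Teytelboym and Vardi (2025) obtain equilibria from random budgets whose realizations exceed each capacity by at most $\Delta-1$. Both results use all requests at once. Othman, Papadimitriou and Rubinstein (2016) prove PPAD-completeness for ordinal preferences and nearly equal budgets. Our hardness result reaches every ratio below two, but it uses vehicles that value unspent credits.

The closest dynamic result is that of Nguyen, Teytelboym and Vardi (2023), who compute prices from an initial sample of agents. Their market-clearing guarantee assumes random arrival order and large capacities. This does not fit a time-extended graph, where morning and evening vehicles want different goods. Kim et al. (2026) reallocate air traffic slots in a closed credit economy, with a clearing price for each block. We know of no earlier characterization of the budget inequality needed for bounded lookahead.

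When budgets do not bind, the fractional market is a packing linear program, and such programs admit local approximation (Kuhn, Moscibroda and Wattenhofer, 2006). Lemma 5.1 is a standard result of this kind. We also borrow three ideas:

* replacing income effects by artificial valuations chosen at a fixed point, as in Baldwin et al. (2020);
* the rounding method of Beck and Fiala (1981);
* viewing lookahead as a game on finitely many states, as in delay games (Klein and Zimmermann, 2016).

The new steps are to make one artificial valuation serve two futures, and to reduce arbitrary futures to a slow sequence of binary choices.

### 1.2 Organization

Section 2 gives the model, Section 3 outlines the argument, and Section 4 states the results. Section 5 constructs the mechanism and Section 6 constructs the hard airspace. Sections 7 and 8 discuss limitations and conclude. Proofs are in Appendix A.

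## 2 Model of Advanced Air Mobility over a Day

A route is a path in the time-extended graph. We identify it with its set of capacity-constrained edges, since unconstrained edges are free.

We group time steps into *periods*, long enough that every menu lies within two consecutive periods. The constrained edges of period $t$ form a set $E_t$ with $|E_t|\le m$. Their integer capacities $\ell_e\ge0$ are known in advance. For $t=1,\dots,T$, *cohort* $t$ consists of at most $n$ vehicles. Each has at most $K$ routes, and each route contains at most $\Delta$ edges, all in $E_t\cup E_{t+1}$. The bounds $m,n,K,\Delta\ge1$ are known. Every vehicle may also drop out at no cost.

A vehicle $u$ with budget $w_u$ faces the integral problem of Maheshwari et al. (2024), with a positive value for unspent credits. Measuring its values in credits, and relative to dropping out, gives

$$\max_s\ v_{u,s}-p(s)\quad\text{subject to}\quad p(s)\le w_u,\qquad\text{where } p(s)=\sum_{e\in s}p_e .$$

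Routes worth less than dropping out can be discarded, so $v_{u,s}\ge0$. A *request* consists of a menu and its values. We scale credits so that the smallest permitted budget is one.

**Definition 2.1.** Prices $p\ge0$, budgets $w_u\in[1,R]$ and choices $s_u$ form an *$(R,\eta,\gamma)$-equilibrium* if:

1. $p(s_u)\le w_u$, and $v_{u,s_u}-p(s_u)\ge v_{u,s}-p(s)-\eta$ for every option $s$ with $p(s)\le w_u$;
2. each edge $e$ is used by at most $\ell_e+\gamma$ vehicles;
3. each edge with $p_e>0$ is used by at least $\ell_e-\gamma$ vehicles.

If the values of a vehicle's options are separated by more than $R+\eta$, condition 1 gives it exactly its favorite affordable option. Thus the model includes strict ordinal preferences.

**Definition 2.2.** The *decisions for cohort $t$* are its budgets, its choices, and the prices on $E_t\cup E_{t+1}$. A mechanism has *lookahead $L$* if these decisions depend only on the requests of cohorts $1,\dots,t+L$.

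## 3 High-level Overview of the Argument

Consider a vehicle that strongly prefers its first route to its second. It must take the first route when that route costs at most $1$, and must abandon it when it costs more than $R$. A price change slightly above $R-1$ therefore moves it to its second route, where it can be made to pay up to $1$. If $R<2$, this vehicle amplifies a price signal. A chain of such vehicles carries information from the evening back to the morning.

For the converse, we replace true values by *virtual values* and clear a market without budgets, which can be done locally. Virtual values of range about one make a vehicle's choice legitimate at one given price vector. Range about two makes it legitimate at two. Brouwer's theorem then handles any uncertainty that is resolved one bit at a time, sufficiently slowly.

Actual requests arrive much faster than that. However, the past interacts with the future only through the prices and loads of one period. If this interface has $J$ states, at most $J$ continuations are needed to expose all of its unsafe states. Given enough lookahead, the SP has time to absorb the $\log_2J$ bits that distinguish them.

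## 4 Receding-Horizon Equilibria: Possibility and Impossibility

Throughout, $\widetilde O$ hides polylogarithmic factors in $m,n,K,\Delta,1/\eta$ and $1/\varepsilon$.

**Theorem 4.1.** *Let $\varepsilon,\eta\in(0,1]$. In the model of Section 2, for every horizon and all capacities, there is a deterministic mechanism that returns a $(2+\varepsilon,\eta,4\Delta)$-equilibrium on every request sequence. Its lookahead is*

$$L=\widetilde O\!\left(mnK\Delta^2\left(\frac1\eta+\frac K\varepsilon\right)\right),$$

*independently of $T$, the capacities and the values.*

If all capacities are at least $4\Delta$, the SP can run this mechanism with capacities $\ell_e-4\Delta$. No true capacity is then exceeded, and each priced edge has at most $8\Delta$ unused places.

**Theorem 4.2.** *For every $R\in[1,2)$ there are an integer $Q$ and $\eta>0$ with the following property. For all integers $\gamma\ge0$ and $T\ge2$, there is a two-sector airspace with*

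$$K=2,\qquad \Delta=Q,\qquad m=Q+1,\qquad n=O(Q^2(\gamma+1)),\qquad \ell_e=(4Q-1)(\gamma+1),$$

*and there are two request sequences that differ only in cohort $T$. Some vehicle of cohort $1$ takes its first route in every $(R,\eta,\gamma)$-equilibrium of one sequence, and its second route in every such equilibrium of the other.*

Consequently, any mechanism with lookahead at most $T-2$, even a randomized one, fails with probability at least $1/2$ on one of the two sequences. The tolerance $\gamma$ can be $4\Delta$, or a fixed fraction of arbitrarily large capacities.

**Theorem 4.3.**

*(a) For rational data and $\varepsilon,\eta\in(0,1]$, a $(K+\varepsilon,\eta,4\Delta)$-equilibrium can be computed in time polynomial in the input size, $1/\varepsilon$ and $1/\eta$. The lookahead is $\widetilde O(nK^2\Delta^2(1/\eta+K/\varepsilon))$.*

*(b) For every $R\in(1,2)$ there is $\eta>0$ for which computing an $(R,\eta,4\Delta)$-equilibrium is PPAD-hard, even when $K=2$ and the whole day is known.*

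## 5 Design of the Mechanism

Fix

$$\sigma=\frac{\varepsilon}{K+1},\qquad \rho=\min\{\eta,\sigma/4\},\qquad \zeta=\frac{\rho}{\Delta+1}.$$

### 5.1 Step 1: Clearing a Market without Budgets

Give each vehicle virtual values $V_{u,s}\in[0,\bar V]$, where $\bar V\ge1$ and dropping out has value zero. Define its smoothed demand, over probability vectors on its options, by

$$x_u(p)=\arg\max_x\ \sum_s x_s\,(V_{u,s}-p(s))-\frac\zeta2\|x\|_2^2 .$$

Let $y_e(p)=\sum_u\sum_{s\ni e}x_{u,s}(p)$. Put $C=\bar V+2$, $\mu=1/(2C)$ and $\beta=\zeta/(2nK\Delta)$. Starting from $p^0=0$, iterate

$$p^{k+1}=\operatorname{clip}_{[0,C]}\big((1-\beta\mu)p^k+\beta\,(y(p^k)-\ell)\big).\tag{1}$$

**Lemma 5.1.** *There is an integer $N=O\big((\bar VnK\Delta/\zeta)\log(2\bar VmnK\Delta/\zeta)\big)$, depending only on these parameters, such that $p=p^N$ has the following properties.*

*(a) Every option with $x_{u,s}(p)>0$ maximizes $V_{u,s}-p(s)$ to within $\zeta$.*

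*(b) We have $y_e(p)\le\ell_e+1$ for all $e$, and $y_e(p)\ge\ell_e-1$ whenever $p_e>0$.*

*(c) The prices are continuous in $V$. Those on $E_t\cup E_{t+1}$ do not depend on cohorts after $t+N$.*

**Lemma 5.2.** *The demands of one cohort can be rounded deterministically, in polynomial time, so that each vehicle receives an option in the support of its demand and each edge load changes by less than $2\Delta$.*

The *rounded outcome* is obtained as follows. Apply Lemma 5.2 to each cohort separately. Round each price down to a multiple of $\zeta$, obtaining $\tilde p$. Give vehicle $u$ the budget $w_u=\max\{1,\tilde p(s_u)\}$.

### 5.2 Step 2: Virtual Values for Two Futures

Fix a vehicle and order its options so that $0=v_0\le v_1\le\cdots$, with option $0$ denoting dropping out. For a vector $P\ge0$ of option prices with $P_0=0$, define

$$\varphi_k(P)=\min\Big\{1,\ \min_j\big[P_j+(v_k-v_j)^+\big]\Big\},\qquad a_k(P)=\varphi_k(P)-\varphi_{k-1}(P).$$

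The inner minimum is the least budget with which route value plus savings can reach $v_k$. Directly from the definition,

$$\varphi_0=0,\qquad \varphi_k(P)\le P_k,\qquad 0\le a_k(P)\le v_k-v_{k-1},\qquad \sum_k a_k(P)\le1.\tag{2}$$

Each $\varphi_k$ is $1$-Lipschitz in the maximum norm.

We say that virtual values $V$ *cover* $P$ if $V_0=0$ and, for every $k\ge1$,

$$\min\{v_k-v_{k-1},\ a_k(P)+\sigma\}\ \le\ V_k-V_{k-1}\ \le\ v_k-v_{k-1}.\tag{3}$$

**Lemma 5.3.** *Let $r\ge1$. Suppose that each vehicle's virtual values are at most $r+K\sigma$ and cover its option prices under $p^N$. Then the rounded outcome is an $(r+\varepsilon,\eta,4\Delta)$-equilibrium for the true values.*

Given two price vectors, define $F(P,P')$ to be the vector $V$ with $V_0=0$ and

$$V_k-V_{k-1}=\min\big\{v_k-v_{k-1},\ \max\{a_k(P),a_k(P')\}+\sigma\big\}.\tag{4}$$

This vector is continuous in $(P,P')$ and covers both. By (2), its entries are at most $2+K\sigma\le3$. This is where the factor two arises. For the rest of this section, take $\bar V=3$ in Lemma 5.1.

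**Proposition 5.4.** *Let $\Omega$ be a finite set of request sequences. Let $\Pi_1,\Pi_2,\dots$ be successively finer partitions of $\Omega$ such that, for every $t$:*

*(i) sequences in the same cell of $\Pi_t$ agree on cohorts $1,\dots,t$;*

*(ii) every cell of $\Pi_t$ contains at most two cells of $\Pi_{t+N}$.*

*Then every sequence in $\Omega$ can be assigned a $(2+\varepsilon,\eta,4\Delta)$-equilibrium, with prices in $\zeta\mathbb Z\cap[0,5]$, so that the decisions for cohort $t$ are constant on each cell of $\Pi_{t+N}$.*

The proof chooses virtual values for all sequences at once by Brouwer's theorem. If $\Omega$ contains one sequence, then $P=P'$ in (4), and the proof gives budget ratio $1+\varepsilon$. In particular, the equilibria sought in Theorem 4.3(b) always exist.

### 5.3 Step 3: Committing against Arbitrary Futures

Put

$$J=\big((\lfloor5/\zeta\rfloor+1)(n+1)\big)^m,\qquad b=\lceil\log_2J\rceil,\qquad B=(b+1)N.$$

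By adding empty periods, we may assume that $E_1=E_{T+1}=\varnothing$ and $T=IB$ for an integer $I$. *Block* $i$ consists of cohorts $(i-1)B+1,\dots,iB$. Write $\theta_i$ for its requests.

The *state* at the start of block $i$ records the prices on $E_{(i-1)B+1}$, which lie in $\zeta\mathbb Z\cap[0,5]$, and the loads placed on those edges by the preceding cohort. There are at most $J$ states at each boundary. The initial and final states are unique.

For block $i$ with requests $\theta$, write $\psi\xrightarrow{\theta}\psi'$ if there are decisions for its cohorts, with prices in the same grid, that:

* agree with the prices in $\psi$ and end in state $\psi'$;
* satisfy condition 1 of a $(2+\varepsilon,\eta,4\Delta)$-equilibrium for its vehicles, with budgets in $[1,2+\varepsilon]$;
* satisfy conditions 2 and 3 on $E_{(i-1)B+1},\dots,E_{iB}$, counting the loads recorded in $\psi$.

A chain of transitions through all blocks yields an equilibrium for the day. Define *safe sets* backwards by

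$$S_i(\theta)=\bigcap_{\theta'}\big\{\psi:\ \psi\xrightarrow{\theta}\psi'\text{ for some }\psi'\in S_{i+1}(\theta')\big\}.\tag{5}$$

Here $\theta'$ ranges over all possible requests of block $i+1$. For $i=I$ it takes one dummy value, and $S_{I+1}$ consists of the final state.

**Proposition 5.5.** *The initial state belongs to $S_1(\theta_1)$ for every $\theta_1$.*

**Mechanism.** At the start of block $i$, the SP is in a state of $S_i(\theta_i)$. It reads $\theta_{i+1}$ and commits to decisions for block $i$ that lead into $S_{i+1}(\theta_{i+1})$.

Proposition 5.5 and (5) show that this is always possible. The lookahead is less than $2B$. Since $b=\widetilde O(m)$, $N=\widetilde O(nK\Delta/\zeta)$ and $1/\zeta=O(\Delta(1/\eta+K/\varepsilon))$, Theorem 4.1 follows.

## 6 Price Amplification in Two Sectors: A Case Study

Fix $R<2$ and an integer $Q\ge2$ with $R<2-2/Q$. We call constrained edges *goods*.

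Any family of sets of goods can be realized by routes in two adjacent sectors. Make the goods the arrival edges of the second sector at times two steps apart. A route visits the required ones and waits in the first sector in between. Leave all other edges unconstrained, or give them capacities so large that condition 3 forces their prices to zero.

**Banks.** A *bank* of size $q$ and strength $D$ consists of $q$ goods, each of capacity $2D-\gamma-1$. We require that $Q$ divide $q$ and that $\eta\le1/(2qQ)$. Each good occurs only in the menus of:

* $D$ *fillers*, whose only route is that good, with value $1/q-\eta$;
* at most $D$ *drivers*;
* at most $D-2\gamma-2$ *readers*.

The bank is *low* if all its prices are zero. It is *high* if all are at least $1/q-2\eta$.

**Relays.** A *relay* of multiplicity $M\ge2\gamma+2$ connects a bank $X$ to a bank $Y$ of strength $QM$. It has a new *toll* good of capacity $2QM-\gamma-1$, with $2QM$ fillers of value $1-\eta$. Split $X$ into $Q$ equal parts. For each part, add $M$ vehicles with two routes:

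* the first has value $6$, and uses the toll and all of $X$ outside that part;
* the second has value $3$, and uses all of $Y$.

These $QM$ vehicles are the drivers of $Y$. They contribute $(Q-1)M$ readers to each good of $X$.

**Lemma 6.1.** *In every $(R,\eta,\gamma)$-equilibrium:*

*(a) Every price in a bank of size $q$ is at most $1/q$. The bank is low if no driver uses it, and high if each of its goods is used by $D$ drivers.*

*(b) In a relay, $Y$ is low whenever $X$ is low, and high whenever $X$ is high.*

A relay supplies more drivers per output good than it places readers on an input good. Relays can therefore be chained indefinitely. Directing the chain backwards in time proves Theorem 4.2, and using it to supply fan-out proves Theorem 4.3(b).

## 7 Limitations

(i) Theorem 4.1 establishes what is possible with bounded information. We give no efficient way to compute its safe sets, and its lookahead bound is too large for direct operational use. For $K\ge3$ and $2<R\le K$, we do not settle the computational complexity.

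(ii) The mechanism reads the reported values and chooses budgets in response to them. We prove no privacy or incentive guarantee.

(iii) The case $R=2$ is not decided.

(iv) The lower bounds use fillers that value unspent credits. For purely ordinal preferences, Theorem 4.1 still applies, but the threshold could be smaller.

(v) The clearing guarantee is useful when capacities are large compared with $\Delta$.

## 8 Conclusions

Under the assumptions of Section 2, a receding-horizon market can achieve an approximate competitive equilibrium for an arbitrarily long day, whatever requests arrive. It needs the freedom to give some vehicles slightly more than twice the base budget. With any ratio below two, no fixed filing deadline suffices in general. The permitted spread of budgets thus determines whether such a market can operate with bounded foresight.

## Appendix A: Proofs of Theoretical Results

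### A.1 Proof of Lemma 5.1

The optimality conditions for $x_u$ give a number $\lambda$ with $V_{u,s}-p(s)-\zeta x_{u,s}\le\lambda$ for every $s$, with equality on the support. Supported options thus have surplus at least $\lambda$, while all options have surplus at most $\lambda+\zeta$. This proves (a).

The vector $x_u$ is the Euclidean projection of $((V_{u,s}-p(s))/\zeta)_s$ onto the simplex, so every iterate is continuous in $V$. By induction, $p^k$ on $E_t$ depends only on cohorts $t-k,\dots,t+k-1$. This proves (c).

For (b), fix $e\in E_t$. Both $p^N_e$ and $y_e(p^N)$ depend only on cohorts $t-N-1,\dots,t+N$. We may therefore delete all other cohorts and retain at most $(2N+3)m$ edges.

Consider prices $p,p'$ with demands $x,x'$ and loads $y,y'$. Adding the first-order optimality inequalities gives

$$\langle p-p',y-y'\rangle\le-\zeta\|x-x'\|_2^2 .$$

Each edge lies on at most $2nK$ vehicle–route pairs, and each route has at most $\Delta$ edges. By Cauchy–Schwarz, $\|y-y'\|_2^2\le2nK\Delta\|x-x'\|_2^2$. Hence

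$$\langle p-p',y-y'\rangle\le-\beta\|y-y'\|_2^2.\tag{6}$$

It follows that $y$ is $1/\beta$-Lipschitz. Expanding the square also shows that $p\mapsto p+\beta'y(p)$ is nonexpansive for $0\le\beta'\le2\beta$. Taking $\beta'=\beta/(1-\beta\mu)$ shows that (1) is a contraction with factor $1-\beta\mu$.

Let $p^*$ be its fixed point. If $p^*_e=C$, every route through $e$ has surplus at most $-2$. Then $y_e(p^*)=0$ by the argument for (a), and (1) would lower the price. Thus $p_e^*<C$, and the fixed-point equation gives

$$y_e(p^*)-\ell_e\le\mu p_e^*\le1/2 .$$

Choose $N$ with

$$(1-\beta\mu)^{N-1}C\sqrt{(2N+3)m}\le\beta/4 .$$

Since $1/(\beta\mu)=4CnK\Delta/\zeta$, an $N$ of the stated order suffices. For $k\in\{N-1,N\}$ we then have

$$|p_e^k-p_e^*|\le\beta/4,\qquad |y_e(p^k)-y_e(p^*)|\le1/4 .$$

In particular, $y_e(p^N)\le\ell_e+1$. If $p_e^N>0$, then (1) implies

$$y_e(p^{N-1})-\ell_e\ge(p_e^N-p_e^{N-1})/\beta\ge-1/2,$$

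and so $y_e(p^N)\ge\ell_e-1$. ∎

### A.2 Proof of Lemma 5.2

Freeze all entries equal to $0$ or $1$, and suppose that $f>0$ entries remain. Impose two kinds of linear constraints on them.

First, preserve the total of each vehicle that has a fractional entry. Each such vehicle has at least two, so there are at most $f/2$ constraints of this kind. Second, preserve the load of each edge lying on more than $2\Delta$ fractional entries. There are at most $\Delta f$ incidences, so there are fewer than $f/2$ constraints of this kind.

Some nonzero direction therefore preserves all the constraints. Move along it until another entry becomes integral, and repeat. This takes polynomial time.

The load of an edge can change only once at most $2\Delta$ of its entries are fractional. Each of those entries then changes by less than one in total. Entries that start at zero remain zero. ∎

### A.3 Proof of Lemma 5.3

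At most two cohorts use any edge, so rounding changes its load by less than $4\Delta$. Loads and capacities are integers, and $\tilde p_e>0$ implies $p^N_e>0$. Conditions 2 and 3 therefore follow from Lemma 5.1(b).

Fix a vehicle. Let $P$ and $\tilde P$ be its option prices before and after rounding, and let $k$ be its assigned option. We have $0\le P_j-\tilde P_j\le\Delta\zeta\le\rho$ for all $j$. Lemma 5.1(a) gives

$$V_k-\tilde P_k\ge V_j-\tilde P_j-\rho\qquad\text{for all }j.\tag{7}$$

Taking $j=0$ shows that $\tilde P_k\le r+K\sigma+\rho\le r+\varepsilon$. Hence $w=\max\{1,\tilde P_k\}$ is a permitted budget, and $k$ is affordable.

Let $j$ maximize $v_j-\tilde P_j$ among the options affordable at $w$. We claim that

$$v_k-v_j\ge V_k-V_j.\tag{8}$$

Together with (7) and $\rho\le\eta$, this proves condition 1.

For $j\le k$, (8) follows from the upper bound in (3). Suppose that $j>k$ and (8) fails. Then some increment of $V$ between $k$ and $j$ is strictly smaller than the corresponding increment of $v$. By (3), that increment exceeds the corresponding $a_i(P)$ by at least $\sigma$. Every other increment is at least its $a_i(P)$, by (2) and (3). Therefore

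$$V_j-V_k\ge\varphi_j(P)-\varphi_k(P)+\sigma .$$

Using (7), the Lipschitz property of $\varphi$, and $\sigma>3\rho$, we obtain

$$\tilde P_j-\tilde P_k>\varphi_j(\tilde P)-\varphi_k(\tilde P)\ge0.\tag{9}$$

Thus $\tilde P_k<\tilde P_j\le w$, which forces $w=1$. Since $\varphi_k(\tilde P)\le\tilde P_k$, inequality (9) also gives $\varphi_j(\tilde P)<\tilde P_j\le1$. By the definition of $\varphi_j$, some option $i$ satisfies

$$\tilde P_i+(v_j-v_i)^+<\tilde P_j .$$

This option is affordable and has $v_i-\tilde P_i>v_j-\tilde P_j$, contradicting the choice of $j$. ∎

### A.4 Proof of Proposition 5.4

For each $t\le T$, each cell $\Gamma\in\Pi_t$ and each vehicle $u$ of cohort $t$, introduce a vector $V_{u,\Gamma}$ of virtual route values in $[0,3]$. By (i), the cohort is the same throughout $\Gamma$. Together these variables range over a finite-dimensional cube.

For each sequence $\omega\in\Omega$, run (1) for $N$ steps, giving cohort $t$ the virtual values attached to the cell of $\Pi_t$ that contains $\omega$.

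Sequences in one cell of $\Pi_{t+N}$ have the same menus and virtual values through cohort $t+N$. By Lemma 5.1(c), they have the same prices on $E_t\cup E_{t+1}$. By (ii), a cell $\Gamma\in\Pi_t$ contains at most two such subcells. Let $P$ and $P'$ be the option prices of $u$ on them, with $P'=P$ if there is only one.

Replacing every $V_{u,\Gamma}$ by $F(P,P')$, formed from the true values of $u$, defines a continuous map of the cube into itself. Brouwer's theorem gives a fixed point. At that point, in every sequence $\omega$, every vehicle's virtual values cover its option prices and are at most $2+K\sigma$. By Lemma 5.3 with $r=2$, each rounded outcome is an equilibrium of the required kind. Its prices are at most $C=5$.

The smoothed demands of cohort $t$ are constant on cells of $\Pi_{t+N}$. Rounding is deterministic and treats each cohort separately, so the decisions for cohort $t$ are constant on those cells too. ∎

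### A.5 Proof of Proposition 5.5

*Selecting witnesses.* Fix $i$ and $\theta$. For each state outside $S_i(\theta)$, choose one $\theta'$ whose set in (5) excludes that state. If no state is excluded, choose one arbitrary $\theta'$. Call the chosen requests the *witnesses* of $(i,\theta)$. There are between $1$ and $J$ of them, and restricting (5) to them leaves the intersection unchanged. Label them with distinct strings of $b$ bits.

Fix $\theta_1$. Let $\Omega$ be the finite set of sequences $(\theta_1,\dots,\theta_I)$ in which each $\theta_{i+1}$ is a witness of $(i,\theta_i)$.

*Releasing the labels slowly.* For $1\le i<I$ and $1\le j\le b$, release bit $j$ of the label of $\theta_{i+1}$ at time

$$(i-1)B+jN+1 .$$

Let $\Pi_t$ group together the sequences that agree on all bits released by time $t$. The label of $\theta_{i+1}$ is complete by time $iB$, so condition (i) of Proposition 5.4 holds. Release times are at least $N$ apart, so condition (ii) holds. Apply that proposition.

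The decisions for block $i$ are constant on cells of $\Pi_{iB+N}$. No bit of the label of $\theta_{i+2}$ is released before time $iB+N+1$. These decisions therefore depend only on $\theta_1,\dots,\theta_{i+1}$. In particular, the state at the start of block $i$ is a function $\psi_i(\theta_1,\dots,\theta_i)$.

*Backward induction.* We claim that $\psi_i(\theta_1,\dots,\theta_i)\in S_i(\theta_i)$ along every sequence in $\Omega$. The claim is trivial for the final state. Suppose that it holds at $i+1$, and fix a prefix $(\theta_1,\dots,\theta_i)$.

Every witness $\theta'$ of $(i,\theta_i)$ extends this prefix to a member of $\Omega$, with the dummy value ignored when $i=I$. The equilibrium assigned to that member supplies a transition

$$\psi_i(\theta_1,\dots,\theta_i)\xrightarrow{\theta_i}\psi_{i+1}(\theta_1,\dots,\theta_i,\theta')\in S_{i+1}(\theta').$$

The state on the left is the same for all witnesses. It therefore lies in the intersection over the witnesses, which equals $S_i(\theta_i)$. Taking $i=1$ completes the proof. ∎

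### A.6 Proof of Lemma 6.1

(a) Consider a good in the bank. If no filler uses it, or if no driver uses it, its load is at most

$$D+(D-2\gamma-2)<\ell_e-\gamma .$$

Its price is then zero by condition 3. This proves the statement about low banks.

At a price above $1/q$, a filler's surplus is below $-\eta$, so no filler flies. The preceding observation rules out such a price.

At a price below $1/q-2\eta$, the good is affordable and gives a filler surplus above $\eta$, so all fillers fly. If $D$ drivers also use it, its load is at least $2D>\ell_e+\gamma$, violating condition 2. This proves the statement about high banks.

(b) The toll has a price in $[1-2\eta,1]$. At a lower price, its $2QM$ fillers would violate condition 2. At a higher price, no filler would fly, and the load would be at most $QM<2QM-2\gamma-1$, violating condition 3.

Suppose that $X$ is low. Every first route then costs at most $1$ and gives surplus at least $5$, while the other options give at most $3$. All relay vehicles take their first routes, and $Y$ is low.

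Suppose that $X$ is high and has size $q$. Since $q\ge Q$ and $\eta\le1/(2qQ)$, every first route costs at least

$$1-2\eta+\Big(1-\frac1Q\Big)(1-2q\eta)\ \ge\ 2-\frac1Q-2q\eta\ \ge\ 2-\frac2Q\ >\ R .$$

No relay vehicle can afford it. By (a), the second route costs at most $1$ and gives surplus at least $2$. All relay vehicles take it, and $Y$ is high. ∎

### A.7 Proof of Theorem 4.2

Take $Q$ as in Section 6, $\eta=1/(2Q^2)$, $M=2\gamma+2$ and $D=QM$. For each $t\le T$, place a bank $X_t$ of size $Q$ and strength $D$ in $E_t$, with its fillers in cohort $t$. For $t<T$, add a relay of multiplicity $M$ from $X_{t+1}$ to $X_t$. Its toll lies in $E_t$, and all its vehicles belong to cohort $t$.

Each good of a bank has at most $(Q-1)M=D-2\gamma-2$ readers, as required. Routes contain at most $Q$ goods, cohorts contain at most $(Q+3)QM$ vehicles, and every capacity equals $(4Q-1)(\gamma+1)$.

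In the first request sequence, $X_T$ has no drivers and is therefore low. In the second, cohort $T$ also contains $D$ drivers whose only route is $X_T$, with value $3$. This route costs at most $1$, so they all fly and $X_T$ is high.

By Lemma 6.1, every bank is low in the first sequence and high in the second. As shown in its proof, the relay vehicles of cohort $1$ take their first routes in the first sequence and their second routes in the second. ∎

### A.8 Proof of Theorem 4.3

(a) Set $V_0=0$ and $V_k-V_{k-1}=\min\{v_k-v_{k-1},1+\sigma\}$. These values cover every price vector, because $a_k\le1$, and they are at most $K+K\sigma$. Apply Lemma 5.1 with $\bar V=K+1$ and Lemma 5.3 with $r=K$. The lookahead is $N$.

Each iteration consists of simplex projections and rational affine operations. The projections divide only by integers up to $K+1$, so a common denominator grows by polynomially many bits per iteration. The total running time is polynomial.

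(b) We use the following result of Papadimitriou and Peng (2021, Definition 4.3 and Theorem 4.7). There is a constant $\kappa\in(0,1)$ for which this problem is PPAD-hard. Given a directed graph on $\nu$ nodes and a threshold $\tau\in(\kappa,1-\kappa)$, find $z\in[0,1]^\nu$ such that, for every node $i$,

$$\sum_{j\to i}z_j>\tau+\kappa\ \Rightarrow\ z_i\le\kappa,\qquad\quad \sum_{j\to i}z_j<\tau-\kappa\ \Rightarrow\ z_i\ge1-\kappa.\tag{10}$$

Choose a multiple $q$ of $Q$ with $q\ge2Q/\kappa$. Put $\eta=1/(2qQ)$, $\Delta=\max\{q,\nu\}+1$ and $\gamma=4\Delta$. Define

$$M_0=Q(2\gamma+2),\qquad M_{k+1}=\lfloor(1+1/Q)M_k\rfloor .$$

Let $h$ be the first index with $M_h\ge(\nu q+1)M_0$. Since $M_{k+1}\ge(1+1/(2Q))M_k$, both $h$ and $M_h$ are polynomial in $\nu$.

For each node $i$, create banks $X_{i,0},\dots,X_{i,h}$, where $X_{i,k}$ has strength $QM_k$. The first has size $q$ and the others have size $Q$. Connect $X_{i,k}$ to $X_{i,k+1}$ by a relay of multiplicity $M_{k+1}$, and select one good $g_i\in X_{i,h}$. For each good $e\in X_{i,0}$, add $QM_0$ drivers with the single route $\{e\}\cup\{g_j:j\to i\}$ and value $\tau/Q$. Place everything in one period. Every route has at most $\Delta$ goods.

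The reader bounds hold. For $k<h$, a good of $X_{i,k}$ has

$$(Q-1)M_{k+1}\le QM_k-M_k/Q\le QM_k-2\gamma-2$$

readers. A good of $X_{i,h}$ has at most $\nu qQM_0\le QM_h-QM_0$ readers.

Given an $(R,\eta,\gamma)$-equilibrium, set $z_i=Qp_{g_i}$. By Lemma 6.1(a), $z_i\in[0,1]$.

If $\sum_{j\to i}z_j>\tau+\kappa$, each driver of $X_{i,0}$ has surplus below $-\kappa/Q\le-\eta$, so none flies. All banks of node $i$ are then low, and $z_i=0$.

If $\sum_{j\to i}z_j<\tau-\kappa$, each such driver's route costs less than

$$\frac{\tau-\kappa}Q+\frac1q\le\frac\tau Q-\frac\kappa{2Q}.$$

It is affordable and gives surplus above $\kappa/(2Q)\ge\eta$, so all these drivers fly. All banks of node $i$ are then high, and $z_i\ge1-2Q\eta=1-1/q\ge1-\kappa$.

Thus $z$ satisfies (10). ∎
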